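\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}

\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\tbr}[1]{\left\langle#1\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\ccA{{\cal A}}
\def\ccC{{\cal C}}
\def\ccD{{\cal D}}
\def\ccF{{\cal F}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\1{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\TV{d_{\mathrm{TV}}}

\begin{document}

\title{\bf An almost logarithmic gap between the Gram-Schmidt walk bound and the vector balancing constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
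Banaszczyk's theorem and the Gram-Schmidt walk balance vectors from the Euclidean unit ball, in any norm on $\R^d$, up to the mean norm of a Gaussian vector. For the maximum norm, the solution of the Koml\'os conjecture improves this bound by a factor of order $\sqrt{\log d}$. We construct norms in which it can be improved, for all sequences of vectors, by a factor of order $\log d/\log\log d$. The factor is never more than of order $\log d$. In the same norms the criterion behind the solution of the Koml\'os conjecture, the log-concave form of Banaszczyk's theorem and all online algorithms lose at least the factor $\log d/\log\log d$ as well. The proof is a second moment argument for the distribution of the walk.
\end{abstract}

\section{History}

We write $\abs{\cdot}$ for the Euclidean norm, $g$ for a standard Gaussian vector in $\R^d$, and $c,C$ for positive universal constants. The vector balancing constant of a norm $\norm{\cdot}$ on $\R^d$ is
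\[
\beta=\sup_{n\gs 1}\ \sup_{\abs{v_1},\ldots,\abs{v_n}\ls 1}\ \min_{\va\in\{-1,1\}^n}\norm{\sum^n_{k=1}\va_kv_k}.
\]
Koml\'os conjectured that $\beta\ls C$ for the maximum norm. The basic estimate for a general norm was found in 1998 by Banaszczyk \cite{Ban}.
\begin{theo}\label{theoB}
Every norm on $\R^d$ satisfies $\beta\ls 10\,\E\norm{g}$.
\end{theo}
The Gram-Schmidt walk (GSW) of Bansal, Dadush, Garg and Lovett \cite{BDGL} attains this bound, up to a constant, in polynomial time. Its sharp subgaussian constant is due to Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ}. Bednorz and Godlewski \cite{BG} refined that analysis with the aim of improving Theorem \ref{theoB} for the maximum norm. Following \cite{BJMSS}, they also applied the second moment method to the distribution of the walk.

In 2026 Guo, Fang and Lu \cite{GFL} proved the Koml\'os conjecture. They replaced $g$ by any random vector whose law is almost invariant under short translations. We quote the criterion in the form given by Karingula and Lovett \cite{KL}, with $\TV$ the total variation distance between laws.
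\begin{theo}\label{theoKL}
Let $Z$ be a centered random vector with finitely many values, all in a convex set $K$. If $\TV(Z,Z+6v_k)\ls 1/3$ for every $k$, then some signed sum of $v_1,\ldots,v_n$ belongs to $K$.
\end{theo}
It was then deduced in \cite[Theorem 5.4]{Har} that $\beta\ls C\,\E\norm{Z}$ for every norm and every isotropic log-concave vector $Z$.

These results leave two questions. The first is whether the new criteria determine $\beta$ up to a constant. The second is how much can be gained over Theorem \ref{theoB} at all, that is, how large is
\[
\Gamma(d)=\sup\frac{\E\norm{g}}{\beta},
\]
the supremum being over all norms on $\R^d$. Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT} proved a general result which gives $\Gamma(d)\ls C\log^{5/2}d$. The maximum norm gives $\Gamma(d)\gs c\sqrt{\log d}$ by \cite{GFL}, and we know of no earlier example with a larger ratio.

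\section{Main results}

We show that the first question has a negative answer and that the maximum norm is far from extremal in the second.
\begin{theo}\label{theo1}
Let $d$ be large enough and $\rho=c\log d/\log\log d$. There is a norm on $\R^d$ with $\beta\ls 1$ which has the following properties.
\begin{enumerate}
\item[(a)] $\E\norm{g}\gs\rho$. Moreover, the signs $X$ returned by the GSW algorithm for the standard basis $e_1,\ldots,e_d$ satisfy $\E\norm{\sum_k X(k)e_k}\gs\rho$.
\item[(b)] $\E\norm{Z}\gs\rho$ for every random vector $Z$ such that $\TV(Z,Z+e_k)\ls 1/2$ for all $k\ls d$.
\item[(c)] $\E\norm{Z}\gs\rho$ for every isotropic log-concave vector $Z$.
\item[(d)] There is a random orthonormal basis $v_1,\ldots,v_d$ such that $\E\norm{\sum_k\va_kv_k}\gs\rho$ for every online rule, i.e.\ whenever each sign $\va_k$ is a function of $v_1,\ldots,v_k$ and of randomness independent of the basis.
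\end{enumerate}
\end{theo}
To see that this is close to the best possible, we add a short consequence of Pisier's $K$-convexity inequality, a tool used for the same purpose in \cite{DNTT}.
\begin{theo}\label{theo2}
Every norm on $\R^d$ satisfies $\E\norm{g}\ls C\beta\log(d+1)$.
\end{theo}
Thus for large $d$
\[
c\,\frac{\log d}{\log\log d}\ls\Gamma(d)\ls C\log d .
\]
The vector $g$ is admissible in (b) and (c), and the bound $C\,\E\norm{g}$ can be attained online \cite{KRR}. Hence none of (a)--(d) can hold with $\rho$ of larger order than $\log d$. We do not know whether the factor $\log\log d$ can be removed. The norm in Theorem \ref{theo1} is random, and we prove only the existence of good signs, with no efficient algorithm.
\smallskip

\noindent
Let us describe the idea. We split $\R^d$ into $J$ blocks of rapidly growing dimensions. On a typical vector our norm is close to the sum of the normalized Euclidean norms of the blocks, so it is of order $J$. Each term of the sum has a small random correction which depends on the later blocks. If the last block in which a signed sum is large has a slight correlation with certain Gaussian vectors, then the corrections almost cancel all the earlier terms. These Gaussian vectors depend on the earlier blocks of the same signed sum. The second moment method shows that such a self-consistent signed sum can be found among the outputs of the walk.

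The cancellation uses a bounded periodic function with a large linear part. This idea comes from Bourgain's example for the $K$-convexity constant \cite{Bou}, and we realize it by Krivine's tensor construction \cite{Kri}. The idea of computing a second moment over the distribution of the walk is taken from \cite{BJMSS,BG}.

\section{GSW algorithm}

Let $M$ be a matrix with columns $v_1,\ldots,v_n$, where $\abs{v_k}\ls1$. The walk starts at $0\in[-1,1]^n$. At each step one of the coordinates not yet equal to $\pm1$ serves as the pivot. The direction $u$ minimizes $\abs{Mu}$ among the vectors supported on these coordinates and equal to $1$ at the pivot. The walk then makes a mean zero jump along $u$ to one of the two endpoints of the admissible segment. It ends at some $X\in\{-1,1\}^n$.

We need two facts. For $M=\Id$ each direction is a coordinate vector, so $X$ is uniform on $\{-1,1\}^n$. For every $M$ the vector $Z=MX$ satisfies
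\begin{equation}\label{sub}
\E\exp\tbr{Z,v}\ls\exp\rbr{\abs{v}^2/2}\qquad\mbox{for all }v,
\end{equation}
see \cite{HSSZ} and the refinement in \cite{BG}. We call a vector, or its law, \emph{subgaussian} if \eqref{sub} holds. This includes centered Gaussian vectors with covariance at most $\Id$. If $Z$ is subgaussian and $P$ is an orthogonal projection of rank $k$, then
\[
\E e^{\abs{PZ}^2/4}=\E e^{\tbr{Z,Pg}/\sqrt2}\ls\E e^{\abs{Pg}^2/4}=2^{k/2},
\]
and therefore
\begin{equation}\label{length}
\P\rbr{\abs{PZ}>2\sqrt k}\ls e^{-k/2}.
\end{equation}

Let $\beta_d$ be defined as $\beta$, but for sequences of $d$ vectors only. We recall the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.
\begin{lema}\label{round}
If $\abs{v_1},\ldots,\abs{v_d}\ls1$ and $u\in[0,1]^d$, then there is $z\in\{0,1\}^d$ with $\norm{\sum_k(u(k)-z(k))v_k}\ls\beta_d$. Moreover, $\beta\ls2\beta_d$.
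\end{lema}
\begin{dwd}
Suppose that $u\in2^{-m}\Z^d$, $m\gs1$. Balance the vectors $v_k$ for which $2^mu(k)$ is odd, and add $2^{-m}\va_k$ to these coordinates. The new point lies in $2^{1-m}\Z^d\cap[0,1]^d$, and the sum has moved by at most $2^{-m}\beta_d$. Iteration proves the first claim for dyadic $u$, and a limit gives it for all $u$. For the second claim take an extreme point $t$ of $\{t\in[-1,1]^n:\ \sum_kt(k)v_k=0\}$. At most $d$ of its coordinates differ from $\pm1$, and we round the corresponding numbers $(1+t(k))/2$.
\end{dwd}

\section{Construction of the norm}

From now on $J$ is an integer larger than a universal constant, and numerical inequalities are claimed only for such $J$. We put
\[
n_j=J^{160(J+j)}\quad(1\ls j\ls J),\qquad d=\sum^J_{j=1}n_j,\qquad \eta=J^{-5},\qquad\lambda=J^{-10}.
\]
Other dimensions are treated at the end of Section \ref{seclower}. Note that
\begin{equation}\label{sizes}
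n_1\gs\sqrt d,\qquad\log(3d)\ls321J\log J\ls J^2 .
\end{equation}
Split the coordinates into blocks, $\R^d=E_1\oplus\ldots\oplus E_J$ with $\dim E_j=n_j$. We write $x_j$ for the component of $x$ in $E_j$, and $x(k)$ for its $k$-th coordinate. In the unit ball of $E_j$ fix a $1/d$-net $\Omega_j$ with
\begin{equation}\label{net}
\#\Omega_j\ls(3d)^{n_j}\ls e^{J^2n_j}.
\end{equation}
For $j<i$ let $B_{ij}=(n_i/n_j)^{1/4}=J^{40(i-j)}$. The next lemma approximates the scalar product by a kernel which has no terms of low degree.
\begin{lema}\label{kernel}
For $j<i$ there are a function $f_{ij}:[-1,1]\to\R$ and maps $\phi_{ij},\psi_{ij}$ from $\Omega_j$ to the unit ball of a finite dimensional Euclidean space $H_{ij}$ such that for $\abs{q}\ls1$ and $y,z\in\Omega_j$
\begin{gather}
\abs{f_{ij}(q)-q}\ls\frac{\pi}{(i-j)\log J},\qquad
\tbr{\psi_{ij}(z),\phi_{ij}(y)}=\frac{f_{ij}(\tbr{z,y})}{B_{ij}},\label{ker1}\\
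\abs{\tbr{\psi_{ij}(z),\phi_{ij}(y)}}\ls\tbr{z,y}^{40},\qquad
\abs{\tbr{\psi_{ij}(z),\psi_{ij}(y)}}\ls\tbr{z,y}^{40}.\label{ker2}
\end{gather}
\end{lema}
\begin{dwd}
Let $\kappa=2^{-40}\binom{40}{20}$, which is the mean value of $\sin^{40}$, and let
\[
F(u)=\frac1\kappa\int^u_0\sin^{40}s\,ds=\sum_{k>40}b_ku^k .
\]
The function $F$ is increasing and fixes the multiples of $\pi$, so $\abs{F(u)-u}\ls\pi$ on $\R$. Comparing Taylor coefficients, we get for $u\gs0$
\[
\sum_k\abs{b_k}u^k\ls\frac1\kappa\int^u_0\sinh^{40}s\,ds\ls e^{40u}.
\]
Take $t=(i-j)\log J\gs1$ and $f_{ij}(q)=F(tq)/t=\sum_{k>40}a_kq^k$. Then $\abs{f_{ij}(q)-q}\ls\pi/t$ and $\sum_k\abs{a_k}\ls e^{40t}=B_{ij}$. Define
\[
\phi_{ij}(y)=\bigoplus_{k>40}\rbr{\frac{\abs{a_k}}{B_{ij}}}^{1/2}y^{\otimes k},\qquad
\psi_{ij}(y)=\bigoplus_{k>40}\mathrm{sgn}(a_k)\rbr{\frac{\abs{a_k}}{B_{ij}}}^{1/2}y^{\otimes k},
\]
and let $H_{ij}$ be the span of these finitely many vectors. All the claims follow from $\tbr{z^{\otimes k},y^{\otimes k}}=\tbr{z,y}^k$.
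\end{dwd}

Let $G=(G_{ij})_{j<i}$ be independent matrices $G_{ij}:H_{ij}\to E_i$ with independent standard Gaussian entries. We define
\begin{equation}\label{thenorm}
\norm{x}=\sum^J_{j=1}N_j(x),\qquad
N_j(x)=\max_{y\in\Omega_j}\abs{\frac{\tbr{x_j,y}}{2\sqrt{n_j}}-\eta\sum_{k>j}\frac{\tbr{x_k,G_{kj}\phi_{kj}(y)}}{\sqrt{n_kn_j}}}.
\end{equation}
Each $N_j$ is a seminorm. If $j$ is the last index with $x_j\neq0$, then $N_j(x)>0$, so \eqref{thenorm} is a norm. We call $G$ \emph{regular} if
\[
\abs{G_{ij}\phi_{ij}(y)}\ls2\sqrt{n_i},\quad\abs{G_{ij}\psi_{ij}(y)}\ls2\sqrt{n_i}\qquad\mbox{for all }j<i,\ y\in\Omega_j .
\]
By \eqref{length} and \eqref{net} this fails with probability at most $\sum_{j<i}2e^{J^2n_j-n_i/2}\ls1/4$. For regular $G$ we have $N_j(x)\ls\abs{x}/\sqrt{n_j}$, and hence $\norm{x}\ls\abs{x}$.

The main step is the following estimate. The probability in it has to be extremely small, because the vectors to be balanced may depend on the norm.
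\begin{prop}\label{hit}
Let $\mu$ be a subgaussian law on $\R^d$ with finite support. Let $\ccF$ be the event that $G$ is regular and $\norm{x}>8$ for all $x\in\mathrm{supp}\,\mu$. Then $\P(\ccF)\ls\exp(-d^4)$.
\end{prop}
We prove it in the next three sections. First let us see how it bounds $\beta$. There are at most $(3d)^{d^2}$ square matrices $M$ with columns in a fixed minimal $1/d$-net of the unit ball of $\R^d$. For each of them apply Proposition \ref{hit} to the law of $MX$ given by the GSW algorithm. Since $(3d)^{d^2}e^{-d^4}<1/4$, there is a regular $G$ for which every such $M$ admits signs with $\norm{M\va}\ls8$. Replacing $d$ arbitrary vectors of the unit ball by points of the net changes the norm of a signed sum by at most $1$. Thus $\beta_d\ls9$, and Lemma \ref{round} gives
\begin{equation}\label{beta}
\beta\ls18\qquad\mbox{for some regular }G.
\end{equation}

\section{Analysis of the second moment}

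The following lemma produces a Gaussian vector which is correlated with $x$ in a prescribed way and is nevertheless independent of a given label of $x$.
\begin{lema}\label{couple}
Let $x$ be a random variable with finitely many values and let $x'$ be its independent copy. Suppose that $w(x)\in\R^m$ and that $\omega(x)$ takes at most $e^h$ values. On an extended probability space there are standard Gaussian vectors $\xi^0,\xi$ in $\R^m$ such that $\xi^0$ is independent of $x$, $\xi$ is independent of $\omega(x)$, and
\[
\E\abs{\xi-\xi^0-w(x)}^2\ls4h+2\log\E\exp\tbr{w(x),w(x')}.
\]
\end{lema}
\begin{dwd}
Take $\xi^0$ independent of $x$. Fix a value $a$ with $p_a=\P(\omega(x)=a)>0$. Given $\omega(x)=a$, the density of $\xi^0+w(x)$ with respect to the standard Gaussian measure $\gamma$ equals
\[
\varrho_a(z)=\E\rbr{e^{\tbr{z,w(x)}-\abs{w(x)}^2/2}\;\middle|\;\omega(x)=a}.
\]
Its second moment is
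\[
\int\varrho_a^2\,d\gamma=\E\rbr{e^{\tbr{w(x),w(x')}}\;\middle|\;\omega(x)=\omega(x')=a}\ls p_a^{-2}\,\E e^{\tbr{w(x),w(x')}}.
\]
By Talagrand's transportation inequality \cite{Tal}, the measures $\varrho_a\gamma$ and $\gamma$ have a coupling with mean squared distance at most $2\int\varrho_a\log\varrho_a\,d\gamma$. By Jensen's inequality this is at most $2\log\int\varrho_a^2\,d\gamma$. On the event $\omega(x)=a$ we draw $\xi$ from this coupling, conditionally on $\xi^0+w(x)$. The conditional law of $\xi$ is then $\gamma$ for every $a$. It remains to average over $a$ and use $\sum_ap_a\log(1/p_a)\ls h$.
\end{dwd}

We now fix $\mu$ as in Proposition \ref{hit}. By \eqref{length}, with $\mu$-probability at least $1/2$ we have $\abs{x_j}\ls2\sqrt{n_j}$ for all $j$. Classify such points by the largest $i\gs2$ with $\abs{x_i}\gs\sqrt{n_i}/J$, taking $i=1$ if there is none. One class has measure at least $1/(2J)$. We fix its index $i$ until the end of Section \ref{secsplit}, and we let $x$ have the law $\mu$ conditioned on this class. Thus
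\begin{equation}\label{class}
\abs{x_j}\ls2\sqrt{n_j}\ \mbox{ for all }j,\qquad\abs{x_j}\ls\frac{\sqrt{n_j}}{J}\ \mbox{ for }j>i,\qquad\abs{x_i}\gs\frac{\sqrt{n_i}}{J}\ \mbox{ if }i\gs2 .
\end{equation}
By \eqref{sub}, for all $v\in\R^d$ and $s>0$,
\begin{equation}\label{tail}
\E e^{\abs{\tbr{x,v}}}\ls4Je^{\abs{v}^2/2},\qquad\P\rbr{\abs{\tbr{x,v}}>s\abs{v}}\ls4Je^{-s^2/2}.
\end{equation}
If $i=1$, all families indexed by $j<i$ below are empty and the statements about them are void.

For $j<i$ let $\omega_j=\omega_j(x)\in\Omega_j$ be a point within distance $1/d$ of $x_j/(2\sqrt{n_j})$. We apply Lemma \ref{couple} in the space $(E_i)^{i-1}$ with
\[
\omega(x)=(\omega_j)_{j<i},\qquad w(x)=(w_j)_{j<i},\qquad w_j=\frac{\lambda n_i}{\abs{x_i}^2}\,x_i .
\]
By \eqref{net} we may take $h=J^2\sum_{j<i}n_j\ls2J^{-158}n_i$. By \eqref{class} we have $\lambda n_i/\abs{x_i}^2\ls J^{-8}$, so $\tbr{w(x),w(x')}\ls J^{-15}\abs{\tbr{x_i,x'_i}}$. Using \eqref{tail} conditionally on $x'$, we get
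\[
\E\exp\tbr{w(x),w(x')}\ls4J\exp\rbr{2J^{-30}n_i}.
\]
The lemma therefore gives vectors $\xi^0=(\xi^0_j)_{j<i}$ and $\xi=(\xi_j)_{j<i}$ with
\[
\E\abs{\xi-\xi^0-w(x)}^2\ls5J^{-30}n_i .
\]
Let $\tilde\xi$ be one more standard Gaussian vector in $(E_i)^{i-1}$, independent of all the above, and put $\Delta_j=\xi_j-\tilde\xi_j$. Since $\tbr{x_i,w_j}=\lambda n_i$, we have
\[
\tbr{x_i,\Delta_j}-\lambda n_i=\tbr{x_i,\xi_j-\xi^0_j-w_j}+\tbr{x_i,\xi^0_j-\tilde\xi_j}.
\]
Consequently
\[
\E\sum_{j<i}\rbr{\tbr{x_i,\Delta_j}-\lambda n_i}^2\ls40J^{-30}n_i^2+16Jn_i\ls41J^{-30}n_i^2 ,
\]
and Markov's inequality yields
\begin{equation}\label{signal}
\P\rbr{\exists\, j<i:\ \abs{\frac{\tbr{x_i,\Delta_j}}{\lambda n_i}-1}>\frac1J}\ls41J^{-8}\ls\frac1J .
\end{equation}

\section{Comparison of two Gaussian families}

Let $L=d^4$ and let $(x^l,\xi^l,\tilde\xi^l)$, $1\ls l\ls L$, be independent copies of $(x,\xi,\tilde\xi)$. We call them \emph{trials} and use the notation $\omega^l_j$, $\Delta^l_j$ accordingly. Let $\ccC$ be the $\sigma$-field generated by all the labels $\omega^l_j$. We are going to build all the vectors $\xi^l_j$ into $G$ without changing its law.

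Consider the event $\ccA\in\ccC$ that
\[
\abs{\tbr{\omega^l_j,\omega^m_j}}\ls d^{-1/5}\qquad\mbox{for all }j<i,\ l\neq m .
\]
This scalar product differs from $\tbr{x^l_j,x^m_j}/(4n_j)$ by at most $2/d$. By \eqref{sizes} and \eqref{class}, the required inequality holds as soon as $\abs{\tbr{x^l_j,x^m_j}}\ls d^{1/20}\abs{x^m_j}$. Hence \eqref{tail} gives
\[
\P(\ccA)\gs1-4J^2L^2\exp\rbr{-d^{1/10}/2}\gs\frac12 .
\]
On $\ccA$, for each $j<i$, the Gram matrices of the systems $((\omega^l_j)^{\otimes20})_l$ and $(\psi_{ij}(\omega^l_j))_l$ have diagonal entries at most $1$ and all other entries at most $1/L$ in absolute value. For the second system this follows from \eqref{ker2}. Both matrices therefore have operator norm at most $2$. In particular, on $\ccA$, for all $y\in\Omega_j$,
\begin{equation}\label{bessel}
\sum^L_{l=1}\abs{\tbr{\psi_{ij}(\omega^l_j),\phi_{ij}(y)}}\ls\sum^L_{l=1}\tbr{(\omega^l_j)^{\otimes20},y^{\otimes20}}^2\ls2 .
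\end{equation}
For $j<i$ define
\[
\delta_j=\frac1{\eta\lambda B_{ij}}\ls J^{-25},\qquad u^l_j=\delta_j\1_{\ccA}\,\psi_{ij}(\omega^l_j),\qquad S_j=\sum^L_{l=1}u^l_j(u^l_j)^T .
\]
The bound on the second Gram matrix shows that $S_j\ls\Id$. Take standard Gaussian matrices $R_j:H_{ij}\to E_i$, independent of each other and of the trials, and set
\[
G_{ij}=\sum^L_{l=1}\xi^l_j(u^l_j)^T+R_j(\Id-S_j)^{1/2},\qquad
\tilde G_{ij}=\sum^L_{l=1}\tilde\xi^l_j(u^l_j)^T+R_j(\Id-S_j)^{1/2}.
\]
For $k\neq i$ and $j<k$ let $G_{kj}=\tilde G_{kj}$ be standard Gaussian matrices independent of everything else. Finally, let $\ccD$ be the event that $\abs{\Delta^l_j}\ls6\sqrt{n_i}$ for all $l\ls L$ and $j<i$.
\begin{lema}\label{compare}
Both $G$ and $\tilde G$ are families of independent standard Gaussian matrices. The family $G$ is independent of $\ccC$, and $\tilde G$ is independent of $(x^l)_{l\ls L}$. Moreover,
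\[
\P(\ccF)\ls4\,\P(\ccF\cap\ccA\cap\ccD).
\]
\end{lema}
\begin{dwd}
Given $\ccC$, the vectors $u^l_j$ are fixed, and by Lemma \ref{couple} the $\xi^l_j$ are independent standard Gaussian vectors. So the rows of all the matrices $G_{ij}$ are conditionally independent centered Gaussian vectors with covariance $S_j+(\Id-S_j)=\Id$. This proves the claims about the law of $G$ and its independence of $\ccC$. The same argument applies to $\tilde G$ given $(x^l)_{l\ls L}$.

Next write
\[
\Delta^l_j=G_{ij}u^l_j+\rbr{\xi^l_j-G_{ij}u^l_j}-\tilde\xi^l_j .
\]
If $G$ is regular, the first term has length at most $2\sqrt{n_i}$. Given $\ccC$, the second term and $G$ are jointly Gaussian and uncorrelated, hence independent, and the second term is centered with covariance $(1-|u^l_j|^2)\Id$. The third term is independent of $(\ccC,G)$. By \eqref{length}, on the event that $G$ is regular,
\[
\P(\ccD\mid\ccC,G)\gs1-2JLe^{-n_i/2}\gs\frac12 .
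\]
The event $\ccF$ depends only on $G$ and includes regularity. Therefore $\P(\ccF\cap\ccA\cap\ccD)\gs\frac12\P(\ccF)\P(\ccA)\gs\frac14\P(\ccF)$.
\end{dwd}

On $\ccA$ the two families are related by
\begin{equation}\label{diff}
G_{ij}\phi_{ij}(y)=\tilde G_{ij}\phi_{ij}(y)+\delta_j\sum^L_{m=1}\tbr{\psi_{ij}(\omega^m_j),\phi_{ij}(y)}\Delta^m_j .
\end{equation}
If in addition $\ccD$ holds and $G$ is regular, then \eqref{bessel} and \eqref{diff} give
\begin{equation}\label{tildereg}
\abs{\tilde G_{kj}\phi_{kj}(y)}\ls3\sqrt{n_k}\qquad\mbox{for all }j<k,\ y\in\Omega_j .
\end{equation}

\section{How to split the failure event}\label{secsplit}

We say that the trial $l$ is \emph{bad} if at least one of the following occurs.
\begin{enumerate}
\item[(I)] $\abs{\tbr{x^l_i,\Delta^l_j}/(\lambda n_i)-1}>1/J$ for some $j<i$.
\item[(II)] $|\langle x^l_k,\tilde G_{kj}\phi_{kj}(y)\rangle|>J^2\sqrt{n_j}\,|\tilde G_{kj}\phi_{kj}(y)|$ for some $j<k$ and $y\in\Omega_j$.
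\item[(III)] $\abs{\tbr{x^l_i,\Delta^m_j}}>J^2\sqrt{n_j}\abs{\Delta^m_j}$ for some $j<i$ and $m<l$.
\item[(IV)] $\abs{\tbr{x^l_i,\Delta^m_j}}>J^2\sqrt{n_j}\abs{\Delta^m_j}$ for some $j<i$ and $m>l$.
\end{enumerate}
Each type is handled with its own conditioning.
\begin{lema}\label{bad}
The probability that all $L$ trials are bad is at most $e^{-L}/4$.
\end{lema}
\begin{dwd}
We claim that, for each type, any $r$ given trials are all bad of this type with probability at most $J^{-r}$.

For (I) this follows from \eqref{signal} and the independence of the trials. For (II) we condition on $\tilde G$. By Lemma \ref{compare} the vectors $x^l$ remain independent with the same law. By \eqref{net} and \eqref{tail}, each of them satisfies (II) with probability at most
\[
\sum_{j<k}4J\exp\rbr{J^2n_j-J^4n_j/2}\ls\frac1J .
\]
The event (III) for the trial $l$ depends only on the first $l$ trials. Given the first $l-1$ of them, by \eqref{tail} and \eqref{sizes} it has probability at most $4J^2L\exp(-J^4n_1/2)\ls1/J$. The claim follows by successive conditioning. For (IV) we reverse the order of the trials.

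If all trials are bad, then at least $L/4$ of them are bad of the same type. This has probability at most $4\cdot2^LJ^{-L/4}\ls e^{-L}/4$.
\end{dwd}

\begin{lema}\label{good}
Suppose that $G$ is regular, $\ccA\cap\ccD$ holds and the trial $l$ is not bad. Then $\norm{x^l}\ls8$.
\end{lema}
\begin{dwd}
Write $x=x^l$. Since (II) fails, \eqref{tildereg} gives for every $j$ and $y\in\Omega_j$
\begin{equation}\label{noise}
\eta\sum_{k>j}\frac{|\langle x_k,\tilde G_{kj}\phi_{kj}(y)\rangle|}{\sqrt{n_kn_j}}\ls3\eta J^3=\frac3{J^2}.
\end{equation}
If $k>j\gs i$, then $G_{kj}=\tilde G_{kj}$. So \eqref{class} and \eqref{noise} imply
\[
N_i(x)\ls1+\frac3J,\qquad N_j(x)\ls\frac3J\quad\mbox{for }j>i .
\]

Now let $j<i$, $y\in\Omega_j$ and $q=\tbr{\omega^l_j,y}$. We insert \eqref{diff} into \eqref{thenorm}. The part with $\tilde G$ is bounded by \eqref{noise}. Since (III) and (IV) fail and $\ccD$ holds, \eqref{bessel} shows that the terms with $m\neq l$ contribute at most $12\eta\delta_jJ^2\ls J^{-2}$. By \eqref{ker1} and the equality $B_{ij}^2=\sqrt{n_i/n_j}$, the term with $m=l$ is
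\[
\eta\delta_j\frac{\tbr{x_i,\Delta^l_j}}{\sqrt{n_in_j}}\cdot\frac{f_{ij}(q)}{B_{ij}}=\frac{\tbr{x_i,\Delta^l_j}}{\lambda n_i}\,f_{ij}(q).
\]
It differs from $f_{ij}(q)$ by at most $2/J$, because (I) fails and $\abs{f_{ij}(q)}\ls2$. On the other hand, $\tbr{x_j,y}/(2\sqrt{n_j})$ differs from $q$ by at most $1/d$. Therefore
\[
N_j(x)\ls\max_{\abs{q}\ls1}\abs{q-f_{ij}(q)}+\frac1d+\frac2J+\frac4{J^2}\ls\frac{\pi}{(i-j)\log J}+\frac3J .
\]
Summing over all $j$, we obtain $\norm{x}\ls4+\pi(1+\log J)/\log J\ls8$.
\end{dwd}

Every $x^l$ lies in the support of $\mu$. By Lemma \ref{good}, on $\ccF\cap\ccA\cap\ccD$ all the trials are bad. Lemmas \ref{compare} and \ref{bad} now give $\P(\ccF)\ls e^{-L}$. This proves Proposition \ref{hit}, and with it \eqref{beta}.

\section{Lower bounds for the constructed norm}\label{seclower}

Fix a regular $G$ as in \eqref{beta}. We first prove (a)--(d) with $cJ$ in place of $\rho$. If two points $x,x'$ agree in all the blocks after $E_j$, then the correction in $N_j(x-x')$ vanishes. Since $\Omega_j$ is a $1/d$-net,
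\begin{equation}\label{two}
N_j(x)+N_j(x')\gs N_j(x-x')\gs\frac{|x_j-x'_j|}{3\sqrt{n_j}}.
\end{equation}
In words, $N_j$ can be small only when the later blocks nearly determine $x_j$.
\smallskip

\noindent
\emph{Property (b).} We may assume that $Z$ is integrable. Fix $j$ and a coordinate $k$ of the block $E_j$. Write $z_{>j}$ for the later blocks of $z$, and let $m(Z_{>j})=\E(Z(k)\mid Z_{>j})$. The set $W=\{z:\ \abs{z(k)-m(z_{>j})}<1/2\}$ cannot contain both $z$ and $z+e_k$. Hence
\[
1\gs\P(Z\in W)+\P(Z+e_k\in W)\gs2\P(Z\in W)-\frac12 .
\]
So $\P(Z\in W)\ls3/4$ and $\E\abs{Z(k)-m(Z_{>j})}\gs1/8$. Let $Z'$ be a copy of $Z$ with the same later blocks, conditionally independent of $Z$ given these blocks. By \eqref{two}, the Cauchy--Schwarz inequality and Jensen's inequality,
\[
2\E N_j(Z)\gs\frac{\E|Z_j-Z'_j|}{3\sqrt{n_j}}\gs\frac1{3n_j}\sum_{k:\,e_k\in E_j}\E\abs{Z(k)-Z'(k)}\gs\frac1{24}.
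\]
Thus $\E\norm{Z}\gs J/48$.
\smallskip

\noindent
\emph{Property (a).} We have $\TV(g,g+e_k)\ls1/\sqrt{2\pi}<1/2$. The output $X$ of the walk for the standard basis is uniform on $\{-1,1\}^d$, so $\TV(X/2,X/2+e_k)=1/2$. Both claims follow from (b).
\smallskip

\noindent
\emph{Property (c).} We have $\norm{x}\gs\sum_j\abs{x_j}/(3\sqrt{n_j})-N(x)$, where
\[
N(x)=\eta\sum_{j<k}\max_{y\in\Omega_j}\frac{\abs{\tbr{x_k,G_{kj}\phi_{kj}(y)}}}{\sqrt{n_kn_j}}.
\]
Regularity, \eqref{net} and the usual bound for a Gaussian maximum give $\E N(g)\ls4\eta J^3=4J^{-2}$. The theorem of Eldan and Lehec \cite{EL}, together with the thin-shell bound of Klartag and Lehec \cite{KLe}, states that
\[
\E N(Z)\ls C\log d\;\E N(g)
\]
for every seminorm $N$ and every isotropic log-concave $Z$ in $\R^d$. By \eqref{sizes} the right-hand side is at most $1$. Each $Z(k)$ is log-concave with mean $0$ and variance $1$, so $\E\abs{Z(k)}\gs c$ and $\E\abs{Z_j}\gs c\sqrt{n_j}$. Thus $\E\norm{Z}\gs cJ/3-1$.
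\smallskip

\noindent
\emph{Property (d).} We present independent, uniformly distributed orthonormal bases of $E_J,E_{J-1},\ldots,E_1$, in this order. Let $x$ be the final signed sum. Its blocks after $E_j$ are independent of the basis of $E_j$, and we condition on them. By \eqref{two}, the values of $x_j$ for which $N_j(x)\ls1/24$ form a set of diameter at most $\sqrt{n_j}/4$. On the sphere of radius $\sqrt{n_j}$ such a set lies in a cap of angle $\alpha<\pi/2$ with $\sin\alpha\ls1/4$, whose normalized measure is at most $(\sin\alpha)^{n_j-1}$. Each of the $2^{n_j}$ signed sums of the basis of $E_j$ is uniform on this sphere. Therefore
\[
\P\rbr{N_j(x)\ls1/24}\ls2^{n_j}4^{1-n_j}\ls\frac12 ,
\]
and $\E\norm{x}\gs J/48$.
\smallskip

\noindent
\emph{Other dimensions.} Given a large $d'$, take the largest $J$ for which $d\ls d'$. Then $J+1\ls\log d'\ls321(J+1)\log(J+1)$, so $J\gs c\log d'/\log\log d'$. On $\R^{d'}=\R^d\oplus\R^{d'-d}$ use the norm $\norm{x}+\abs{z}/d'$. For $d'$ vectors of the unit ball, balancing their components in $\R^d$ gives a signed sum of norm at most $18+1$. By Lemma \ref{round} the balancing constant of the new norm is at most $38$. The hypotheses of (a)--(c) are preserved by the projection onto $\R^d$, and in (d) we append a fixed basis of $\R^{d'-d}$. Dividing the norm by $38$ completes the proof of Theorem \ref{theo1}.

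\section{Bound for an arbitrary norm}

We now prove Theorem \ref{theo2}. Let $\norm{\cdot}$ be any norm on $\R^d$ and let $\norm{\cdot}_*$ be its dual. Let $Y$ be the gradient of $\norm{\cdot}$ at $g$. It exists almost surely and satisfies $\norm{Y}_*=1$ and $\tbr{Y,g}=\norm{g}$. The matrix $A=\E Yg^T$ is the Hessian at $0$ of the convex function $z\mapsto\E\norm{z+g}$. So $A$ is positive semidefinite, and $\mathrm{tr}A=\E\norm{g}$. After a rotation we may assume that $A$ is diagonal with entries $a_1\gs\ldots\gs a_d\gs0$.

Pisier's inequality \cite[Chapter 2]{Pis} states that, for functions of $g$ with values in a $d$-dimensional normed space, the projection $Y\mapsto\sum_kg(k)\,\E(g(k)Y)$ has norm at most $C\log(d+1)$ on $L_2$. In our case this projection equals $Ag$, so
\begin{equation}\label{pisier}
\E\norm{Ag}_*\ls C\log(d+1).
\end{equation}

Let $u$ be uniform on $[0,1]^d$. Let $z$ be the first point of $\{0,1\}^d$, in a fixed order, such that $x=u-z$ satisfies $\norm{x}\ls\beta$. It exists by Lemma \ref{round}. Define signs recursively by $\va_k=\mathrm{sgn}(x(k)-m_k)$, where $m_k$ is a conditional median of $x(k)$ given $\va_1,\ldots,\va_{k-1}$. The variable $x(k)$ has no atoms, so the $\va_k$ are independent symmetric signs and
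\[
b_k:=\E\,\va_kx(k)=\E\abs{x(k)-m_k}.
\]
Fix $r\ls d$. The vector $(x(1),\ldots,x(r))$ is uniform modulo $\Z^r$, so it has a density bounded by $1$. The vector $(m_1,\ldots,m_r)$ takes at most $2^r$ values. Using the volume of the $\ell_1$ ball, we get for $t=r/(8e)$
\[
\P\rbr{\sum_{k\ls r}\abs{x(k)-m_k}\ls t}\ls2^r\frac{(2t)^r}{r!}\ls\rbr{\frac{4et}{r}}^r\ls\frac12 .
\]
Hence $b_1+\ldots+b_r\gs r/(16e)$ for every $r$. Since the $a_k$ are nonincreasing, summation by parts gives
\[
\frac{\E\norm{g}}{16e}=\frac1{16e}\sum^d_{k=1}a_k\ls\sum^d_{k=1}a_kb_k=\E\tbr{x,A\va}\ls\beta\,\E\norm{A\va}_*\ls\sqrt{\frac\pi2}\,\beta\,\E\norm{Ag}_* .
\]
The last step is Jensen's inequality. Together with \eqref{pisier} this proves Theorem \ref{theo2}.

\end{document}
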